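# QUERY AUDITING AGAINST PARTIAL DISCLOSURE WITH LEVERAGE SCORES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A statistical database that answers SUM queries exactly gives away some information about each of its tuples. Motgi proposed to audit this partial disclosure with a mutual-information bound computed from disjoint independent subsets of tuples. On $n$ i.i.d. Gaussian tuples and at a fixed budget, that auditor answers only $O(\log n)$ distinct SUM queries. We replace its bound by two-sided estimates whose constants depend neither on the number of tuples nor on the number of queries.

Suppose that the tuples are independent and that the queries are chosen independently of them. Let $\tau_i$ be the leverage score of tuple $i$, and let $\tau=\max_i\tau_i$. For log-concave data, including uniform and exponential data, the disclosure about tuple $i$ is $(1/2+O(\tau))\tau_i$ nats once $\tau$ is below an absolute constant. For densities of bounded variation with a finite fourth moment, it is within constant factors of $\tau_i$ whenever $\tau$ is at most a constant smaller than $1/2$. For uniform data the threshold $1/2$ is sharp. For i.i.d. unimodal data with a finite fourth moment, small leverage controls disclosure if and only if the density lies in $L^p$ for some $p>1$.

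These estimates give a simulatable auditor. For log-concave data and a small budget $\ell$, it denies only queries that would raise the disclosure above $(1-O(\ell))\ell$. On suitable workloads it answers $(2-O(\ell))\ell n$ linearly independent queries, which is optimal up to the $O(\ell)$ term.

## CHAPTER 1
## INTRODUCTION

A statistical database (SDB) holds private values $x_1,\dots,x_n$, such as salaries, and releases aggregates of them. A SUM query names a set of tuples and asks for their total. An online auditor receives queries one at a time, and must either answer each one exactly or deny it.

Linear algebra tells the auditor whether the answers determine some $x_i$. Partial disclosure is harder to assess, because the answers may nearly determine $x_i$, and may do so in a nonlinear way. Motgi [1] measures it by the mutual information between $x_i$ and the answers. The main result there, Theorem 4, bounds the increase caused by a new query $q$:

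$$l_p(q\mid Q_{HS})\le \max_i\frac{H(q)-\ln\sqrt{k-1}}{H(x_i)}-\bigl(1-l_{\max}(Q_{HS})\bigr).\tag{1}$$

Here $l_p$ is the normalized disclosure, and $l_{\max}(Q_{HS})$ is the running bound for the history $Q_{HS}$. The integer $k$ counts disjoint sets of tuples, each of which can change the answer to $q$ while preserving the earlier answers. For Gaussian data, (1) at least doubles the running bound at every query. It also needs a correction, as Section 5.3 shows.

We estimate the disclosure of the whole history instead. Our estimate uses the leverage score $\tau_i$, the fraction of the variance of $x_i$ explained by the best linear predictor from the answers. For independent Gaussian data the disclosure is exactly $\frac12\ln\frac1{1-\tau_i}$. We prove that this formula holds up to relative error $O(\max_j\tau_j)$ for all independent log-concave data, provided the maximum is small and the queries do not depend on the data. The error is uniform over all patterns of overlap, and the number of queries may be proportional to $n$. We also identify how large the scores may be, and which unimodal priors are allowed, before leverage ceases to control disclosure.

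Chapter 2 reviews earlier work, and Chapter 3 sets up the problem. Chapter 4 presents the disclosure bounds. Chapter 5 gives the auditor and compares it with that of [1], and Chapter 6 lists what remains open. The proofs are in the appendices.

## CHAPTER 2
## RELATED WORK

### 2.1. Query Auditing

Chin and Özsoyoğlu [2] audit SUM queries against exact disclosure. Kenthapadi, Mishra and Nissim [3] introduced simulatable auditing, in which a denial reveals nothing new, and used sampling to audit sums of uniform data. Nabar et al. [4] treat MIN and MAX. Our disclosure measure comes from [1]; see also Zhang and Zhao [5].

### 2.2. Privacy from the Randomness of the Data

Noiseless privacy [6] uses the adversary's uncertainty in place of added noise. Elkordy et al. [7] bound the mutual information between one summand and a sum by means of the entropic central limit theorem. Zhang et al. [8] study overlapping noisy sums. Their analysis covers linear estimators in general, and all estimators when the other records are Gaussian. Leverage has also been used to assess membership inference in linear models [9].

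### 2.3. Fisher Information of Sums

The closest general tool is Zamir's inequality [10]. Together with a comparison between Fisher and mutual information, it bounds disclosure in terms of leverage and the Fisher information of one tuple. This route does not give the constant $1/2$ for non-Gaussian data. It gives nothing for uniform or exponential data, whose Fisher information is infinite.

Johnson and Barron [11] proved an $O(1/n)$ rate for the Fisher information of i.i.d. sums under a Poincaré inequality. Maitre [12] recently obtained a dimension-free version for random vectors. These bounds also start from finite Fisher information. Bobkov, Chistyakov and Götze [13] showed that a sum of three real variables with densities of bounded variation has finite Fisher information, although a sum of two need not. Our Lemma 2 extends this phenomenon to linear images of any dimension.

We borrow their decomposition into uniform densities. The iteration in Lemma 1 adapts the golfing scheme of Gross [14] and the randomized Kaczmarz method [15]. Expected inverses of sampled matrices were studied by Cohen et al. [16]. We also use the partition theorem of Marcus, Spielman and Srivastava [17] and Stein kernels [18].

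## CHAPTER 3
## PRELIMINARIES

### 3.1. Problem Specification

The values $x_j$ are independent, with variances $\sigma_j^2\in(0,\infty)$. They need not have the same law. Write $X_j=(x_j-\mathbb Ex_j)/\sigma_j$ for the standardized values.

A history is a matrix $Q$ with one row per answered query. SUM queries have $0/1$ rows, but Theorems 1 and 2 allow any real rows. Except where Section 5.2 says otherwise, the queries are chosen independently of the data, as they are in (1).

### 3.2. Disclosure Measure and Leverage Scores

**Definition 1.** The *disclosure* about tuple $i$ is $L_i=I(x_i;Qx)$, in nats. A history is *safe* for the budget $\ell$ if $\max_iL_i\le\ell$.

The measure of [1] is $\max_i L_i/H(x_i)$. We omit the denominator because differential entropy depends on the unit of measurement.

**Definition 2.** Let $P$ be the orthogonal projector onto the row space of $Q\operatorname{diag}(\sigma)$. The *leverage score* of tuple $j$ is $\tau_j=P_{jj}$. We write $\tau=\max_j\tau_j$.

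Let $m$ be the rank of $Q$. Choose an $m\times n$ matrix $A$ with orthonormal rows and $A^{\mathsf T}A=P$. Its columns satisfy

$$\sum_ja_ja_j^{\mathsf T}=I,\qquad |a_j|^2=\tau_j,\qquad \sum_j\tau_j=m.$$

Knowing the answers is equivalent to knowing $Y=\sum_ja_jX_j$.

### 3.3. Regular Priors

The Fisher information of a density $f$ is $4\int((\sqrt f)')^2$. It is infinite unless $\sqrt f\in W^{1,2}(\mathbb R)$. We require only that the prior be a mixture of laws whose Fisher information is seldom very large.

**Definition 3.** Let $0<\beta\le1/2$ and $K\ge3$. A standardized variable $X$ is *$(\beta,K)$-regular* if $\mathbb EX^4\le K$ and there is a random label $Z$ such that the Fisher information $J_Z$ of the law of $X$ given $Z$ satisfies

$$\Pr(J_Z>u)\le(K/u)^\beta\qquad(u>0).$$

A *Stein kernel* of $X$ is a function $\kappa$ with $\mathbb E[X\phi(X)]=\mathbb E[\kappa(X)\phi'(X)]$ for all smooth Lipschitz $\phi$. In particular $\mathbb E\kappa(X)=1$. The *Poincaré constant* $C_P$ is the least constant for which $\operatorname{Var}\phi(X)\le C_P\mathbb E\phi'(X)^2$ always holds. If it is finite, there is a Stein kernel with $\mathbb E\kappa^2\le C_P$ [18].

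**Proposition 1.** *Let $X$ be standardized, with density $f$ and $\mathbb EX^4<\infty$.*

*(a) If $f$ has total variation $v<\infty$, then $X$ is $(1/2,K)$-regular with $K=\max\{3,\mathbb EX^4,(47v)^2\}$.*

*(b) If $f$ is unimodal, then $X$ has a Stein kernel with $\mathbb E\kappa^2<\infty$. If also $f\in L^p$ with $p>1$, then for each $0<\beta<(1-1/p)/2$ the variable $X$ is $(\beta,K)$-regular for some $K$.*

*(c) If $f$ is log-concave, then $X$ is $(1/2,10^4)$-regular and $C_P\le12$.*

The proof is in Appendix A.

## CHAPTER 4
## LEVERAGE BASED AUDITING

Three difficulties arise in passing from leverage to disclosure.

- *Rough priors.* Near the edge of its support, a uniform tuple offers almost no cover to the others. We give each tuple a hidden label that records how much cover it offers.
- *Many tuples.* In a large database, some directions in the space of answers are poorly covered. We therefore bound the expected inverse of a random matrix, and never estimate its smallest eigenvalue. This avoids any dependence on $n$ or $m$.
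- *The exact constant.* Revealing the labels loses a constant factor. We recover it by splitting the tuples into two groups, each of which smooths the contribution of the other.

### 4.1. Bounding Disclosure – Leverage Below a Threshold

**Theorem 1.** *Suppose that every $X_j$ is $(\beta,K)$-regular. For every history with $\tau<\beta$ and every $i$,*

$$\frac{\tau_i}{3K}\le L_i\le\frac{16K^{3/2}}{(\beta-\tau)^3}\,\tau_i .$$

*The lower bound holds for every history and needs only $\mathbb EX_j^4\le K$.*

The proof is in Appendices B and C. By Proposition 1, densities of bounded variation with a finite fourth moment are covered for all $\tau<1/2$.

### 4.2. Computing Disclosure – The Gaussian Formula

**Theorem 2.** *Suppose that every $X_j$ is $(\beta,K)$-regular and has a Stein kernel with $\mathbb E\kappa_j^2\le K$. There is a constant $C=C(\beta,K)$ such that, for every history with $\tau\le\beta/100$ and every $i$,*

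$$\Bigl|L_i-\tfrac12\ln\tfrac1{1-\tau_i}\Bigr|\le C\sqrt\tau\,\tau_i .$$

*If the Poincaré constants are at most $K$, the right side improves to $C\tau\tau_i$. In particular, for log-concave tuples and $\tau\le1/200$,*

$$|L_i-\tau_i/2|\le C\tau\tau_i\tag{2}$$

*with an absolute constant $C$.*

The proof is in Appendix D. The increment in (1) is a difference of two disclosure levels, so Theorem 2 estimates it from both sides. The error does not accumulate along the history.

The order $\tau\tau_i$ is optimal. Consider one sum of $d$ i.i.d. exponential tuples, so that $\tau=\tau_i=1/d$. By Stirling's formula, the Gamma law of shape $d$ has entropy $\frac12\ln(2\pi ed)-\frac1{3d}-\frac1{12d^2}+O(d^{-3})$. Hence $L_i=\frac12\ln\frac1{1-\tau_i}+\frac13\tau^2+O(\tau^3)$.

### 4.3. Limits of Leverage – An Attack with SUM Queries

**Theorem 3.** *Let the tuples be i.i.d. with a density, and let $d\ge2$. Suppose that a sum of $d$ tuples has infinite Fisher information. Then for every $\gamma>0$ there are databases and SUM histories with $\tau\le1/d$ and $\tau_1\le\gamma$ for which $L_1$ is arbitrarily large.*

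The density of a sum of two uniform or two exponential tuples vanishes linearly at an endpoint, so its Fisher information is infinite. The threshold $1/2$ in Theorem 1 is therefore sharp. The attack succeeds even when the victim's own leverage is tiny, which explains why the hypothesis concerns all the scores.

For unimodal priors we obtain a complete alternative.

**Theorem 4.** *Let the tuples be i.i.d. with a unimodal density $f$ and a finite fourth moment.*

*(a) If $f\in L^p$ for some $p>1$, there are $c,C>0$, depending only on $f$, such that $|L_i-\tau_i/2|\le C\sqrt\tau\,\tau_i$ for every history with $\tau\le c$.*

*(b) Otherwise, for every $\varepsilon>0$, the disclosure is unbounded over databases and SUM histories with $\tau\le\varepsilon$.*

Both theorems are proved in Appendix E.

## CHAPTER 5
## ALGORITHM LEVERAGE-AUDITING

### 5.1. Detailed Algorithm

**Algorithm 1** LEVERAGE-AUDITING, with threshold $t_0\in(0,1)$

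1. Start with an empty matrix $A$ and with $\tau_j=0$ for all $j$.
2. On receiving $q$, set $v=\operatorname{diag}(\sigma)q$ and $u=v-A^{\mathsf T}Av$.
3. If $u=0$, answer $q$ and return to Step 2.
4. Set $\tau_j'=\tau_j+u_j^2/|u|^2$ for all $j$.
5. If $\max_j\tau_j'>t_0$, deny $q$. Otherwise answer it, append the row $u^{\mathsf T}/|u|$ to $A$, and set $\tau_j=\tau_j'$ for all $j$.
6. Return to Step 2.

Each query takes $O(n(m+1))$ arithmetic operations. The decision uses only the queries and the prior variances, so the auditor is simulatable.

### 5.2. Privacy and Query Availability

**Theorem 5.** *There are absolute constants $c,C>0$ with the following property. Let the tuples be independent and log-concave, let $0<\ell\le c$, and set $t_0=2\ell(1-C\ell)$. For queries chosen independently of the data:*

*(a) The answered history is always safe for the budget $\ell$.*

*(b) A query is denied only if answering it would give $\max_iL_i>\ell(1-2C\ell)$.*

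*(c) Every safe history has rank at most $2\ell(1+C\ell)n$. If the variances are equal and $n$ is a power of two, there is a SUM workload on which the algorithm answers $\lfloor t_0n\rfloor$ linearly independent queries.*

A user who chooses queries after seeing answers can do more. Take uniform tuples on $[0,1]$, and ask for the sums of many disjoint groups of size $d$, none containing $x_1$. With enough groups, it is likely that $d$ of these sums are below $\varepsilon/d$. Now ask for $x_1$ plus one tuple from each of those groups. This reveals $x_1$ to within $\varepsilon$. Yet Step 4 has $|u|^2=d$ and $|u_j|\le1$, so all scores remain at most $2/d$.

Smooth priors do withstand such a user.

**Theorem 6.** *Suppose that each $X_j$ has a density $e^{-U_j}$ on $\mathbb R$, with $U_j\in C^2$ and $U_j''\le b$. For any user who adaptively submits finitely many queries to Algorithm 1, the mutual information between $x_i$ and the transcript is at most $bt_0/(2(1-t_0))$.*

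Both theorems are proved in Appendix F.

MIN and MAX answers reported on a finite grid can be charged as in [1]. By the chain rule, they add at most their joint entropy to $L_i$.

### 5.3. Comparison with ENTROPY-AUDITING

Take i.i.d. Gaussian tuples with entropy $H>0$, and put $\Lambda=H\,l_{\max}(Q_{HS})$. In nats, the right side of (1) is

$$\tfrac12\ln\frac{|q|}{k-1}+\Lambda.\tag{3}$$

Each of the $k$ subsets meets $q$, so $k\le|q|\le n$. Every newly answered query thus replaces $\Lambda$ by at least $2\Lambda+1/(2n)$. The auditor of [1] consequently answers at most $\log_2(1+2n\ell)$ distinct SUM queries, whatever the workload. Theorem 5 permits a number linear in $n$.

Moreover, (1) fails if $l_{\max}$ is read as an arbitrary valid bound on past disclosure. Let $s_0,\dots,s_N$ be the sums of disjoint groups of $d\ge2$ tuples, none containing $x_1$. After answering $s_0+s_r$ for $1\le r\le N$, we have $\tau\le1/d$, so $\Lambda=\frac12\ln\frac d{d-1}$ is valid.

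For $q=x_1+s_0$ there are $k=d+1$ disjoint independent subsets: $\{x_1\}$ and, for each $j\le d$, the set of $j$-th members of all groups. Thus (3) does not depend on $N$. However, the variance of $s_0$ given the history is $d/(N+1)$ times that of $x_1$. Answering $q$ therefore gives $L_1=\frac12\ln(1+(N+1)/d)$, which is unbounded in $N$.

## CHAPTER 6
## FINAL REMARKS

For independent log-concave data and queries chosen independently of the data, small leverage scores determine partial disclosure to first order, uniformly in the size of the database and of the history. The auditor computes them directly, and no longer needs the maximum number of independent subsets that [1] leaves open.

Our constants are large, and a practical auditor would need better ones. Discrete data need a different criterion. For three disjoint groups of $d$ i.i.d. Boolean tuples, the queries $s_1+s_2$, $s_2+s_3$ and $x_1+s_1+s_3$ have $\tau\le1/d$, but the parity of their total reveals $x_1$.

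We have not characterized the admissible priors outside the unimodal class. Theorem 3 shows that some convolution power of the density must have finite Fisher information. We do not know whether this condition, with a moment assumption, is always sufficient.

## APPENDIX A
## PROOF OF PROPOSITION 1

First let $U$ be uniform on $(0,1)$. Put $s(x)=\ln\frac x{1-x}$ and $\omega=dx/ds=x(1-x)$. Given $U$, choose the label $k\in\mathbb Z$ with probability $\cos^2(\frac\pi2(s(U)-k))$ if $|s(U)-k|<1$, and with probability zero otherwise. These probabilities sum to one.

Let $\omega_k$ be the minimum of $\omega$ on $|s-k|\le1$. The label $k$ has probability $p_k\ge\omega_k$, and the conditional Fisher information is

$$J_k=\frac{\pi^2}{p_k}\int_{k-1}^{k+1}\frac{\sin^2(\frac\pi2(s-k))}{\omega}\,ds\le\frac{\pi^2}{\omega_k^2}.$$

Since $|d\ln\omega/ds|\le1$, the chosen label satisfies $\omega_k\ge e^{-2}U(1-U)$. Also $\Pr(U(1-U)<z)\le4z$. Hence $\Pr(J_Z>u)\le4\pi e^2u^{-1/2}\le93u^{-1/2}$.

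Now let $X$ be uniform on a random interval of width $W$, and include the interval in the label. By scaling, for $\beta\le1/2$,

$$\Pr(J_Z>u)\le\mathbb E\min\{1,93/(W\sqrt u)\}\le93^{2\beta}\,\mathbb E[W^{-2\beta}]\,u^{-\beta}.\tag{4}$$

(a) A density of total variation $v$ is such a mixture with $\mathbb E[1/W]=v/2$ [13, Lemma 4.3]. Apply (4).

(b) Let $W(t)$ be the length of the interval $\{f>t\}$. The density $f$ is the mixture of the uniform laws on these intervals, with weight $W(t)\,dt$. Since $W(t)\le\min\{t^{-1},\|f\|_p^pt^{-p}\}$, the integral $\mathbb EW^{-2\beta}=\int W(t)^{1-2\beta}dt$ is finite when $p(1-2\beta)>1$. Apply (4).

For the Stein kernel, take $\kappa(x)=f(x)^{-1}\int_x^\infty yf(y)\,dy$ on the support. Fubini's theorem gives the defining identity. Let $c$ be a mode. For $x>c$, monotonicity gives

$$|\kappa(x)|\sqrt{f(x)}\le\int_x^\infty|y|\sqrt{f(y)}\,dy.$$

Since $\mathbb EX=0$, the corresponding left-tail bound holds for $x<c$. Hardy's inequality $\int_0^\infty(\int_x^\infty g)^2dx\le4\int_0^\infty x^2g^2dx$ then gives $\mathbb E\kappa^2\le4\mathbb E[(X-c)^2X^2]<\infty$.

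(c) A standardized log-concave density has $\sup f\le1$ [19] and $C_P\le12$ [20]. Thus $v\le2$ and $\mathbb EX^4\le1+4C_P\le49$. Apply (a). ∎

## APPENDIX B
## A BOUND ON FISHER INFORMATION

A random vector $V$ has *score* $\rho$ if $\rho$ is a square-integrable function of $V$ with $\mathbb E\nabla g(V)=\mathbb E[\rho\,g(V)]$ for all $g\in C_c^\infty$. Its Fisher information matrix is $J(V)=\mathbb E\rho\rho^{\mathsf T}$. We use three standard facts.

- **(F1)** If $\zeta\in L^2$ satisfies $\mathbb E[\theta\cdot\nabla g(V)]=\mathbb E[\zeta g(V)]$ for all such $g$, then $\theta\cdot\rho=\mathbb E[\zeta\mid V]$. Consequently, adding an independent vector cannot increase $J$, and $J(V)\preceq\mathbb EJ(V\mid Z)$.
- **(F2)** If independent variables $X_j$ have finite Fisher informations $J_j$ and the $a_j$ span the space, then $J(\sum_j a_jX_j)\preceq(\sum_j J_j^{-1}a_ja_j^{\mathsf T})^{-1}$ [10].
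- **(F3)** If $J(V)$ is finite, then $V$ has a density $p$ with $\|\sqrt{p(\cdot+v)}-\sqrt p\|_2^2\le v^{\mathsf T}J(V)v/4$.

In this appendix $\sum_j a_ja_j^{\mathsf T}=I$ and $|a_j|^2\le\tau$, where $0<\tau<\beta\le1/2$. Put

$$\varepsilon=1-\tau/\beta,\qquad\lambda=\frac1{1+\varepsilon},\qquad\Gamma=\frac{8\beta^2}{(\beta-\tau)^3}.$$

Let $G_j$ be independent with $\Pr(G_j\ge k)=\lambda^{\beta k}$ for $k=0,1,\dots$. Set $d_j=\lambda^{G_j}$ and $M=\sum_jd_ja_ja_j^{\mathsf T}$.

**Lemma 1.** $\mathbb EM^{-1}\preceq\Gamma I$.

*Proof.* Let $\xi_{jk}$, $k\ge0$, be independent Bernoulli variables with mean $p=1-\lambda^\beta$. Realize $G_j$ as the first $k$ with $\xi_{jk}=1$. Then

$$\sum_k\lambda^k\xi_{jk}\le d_j/(1-\lambda).\tag{5}$$

Fix a unit vector $\theta=\theta_0$. With $\eta=1/(p+(1-p)\tau)$, define

$$c_{jk}=\eta\,\xi_{jk}\,(a_j\cdot\theta_k),\qquad\theta_{k+1}=\theta_k-\sum_jc_{jk}a_j.$$

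Given the earlier rounds, $\theta_{k+1}$ has mean $(1-\eta p)\theta_k$ and total variance at most $\eta^2p(1-p)\tau|\theta_k|^2$. Hence $\mathbb E|\theta_k|^2\le\nu^k$, where

$$\nu=(1-\eta p)^2+\eta^2p(1-p)\tau=1-\eta p=\eta(1-p)\tau<1.$$

In particular $\theta_k\to0$ almost surely.

Put $r=p/(1-p)=(1+\varepsilon)^\beta-1$. Since $r\ge\beta\ln(1+\varepsilon)\ge\beta\varepsilon(1-\varepsilon/2)$,

$$1-\nu/\lambda=\eta(1-p)(r-\varepsilon\tau)\ge\eta(1-p)\beta\varepsilon^2/2>0.$$

Let $\mathcal E=\sum_{j,k}\lambda^{-k}c_{jk}^2$. We have $\sum_j\mathbb Ec_{jk}^2\le\eta^2p\nu^k$, $\eta p\le1$ and $1-p\ge1/2$. Therefore

$$\mathbb E\,\mathcal E\le\frac{\eta^2p}{1-\nu/\lambda}\le\frac4{\beta\varepsilon^2}.$$

Finally, $\theta=\sum_k\sum_jc_{jk}a_j$, and $c_{jk}$ vanishes unless $\xi_{jk}=1$. By Cauchy–Schwarz and (5), every vector $u$ satisfies

$$(\theta\cdot u)^2\le\mathcal E\sum_{j,k}\lambda^k\xi_{jk}(a_j\cdot u)^2\le\frac{\mathcal E}{1-\lambda}\,u^{\mathsf T}Mu.$$

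Taking $u=M^{-1}\theta$ gives $\theta^{\mathsf T}M^{-1}\theta\le2\mathcal E/\varepsilon$. Its expectation is at most $8/(\beta\varepsilon^3)=\Gamma$. ∎

**Lemma 2.** *If the $X_j$ are independent and $(\beta,K)$-regular, then $J(\sum_j a_jX_j)\preceq2K\Gamma I$.*

*Proof.* Choose the labels so that the pairs $(X_j,Z_j)$ are independent, and write $J_j=J_{Z_j}$. For $k\ge1$,

$$\Pr(J_j>K\lambda^{-k})\le\lambda^{\beta k}=\Pr(G_j\ge k).$$

Thus $J_j$ is stochastically dominated by $K\lambda^{-G_j-1}$. Since $\lambda\ge1/2$, we may couple the variables, independently over $j$, so that

$$J_j\le2K/d_j.\tag{6}$$

By (F2), the Fisher information matrix given all labels is then at most $2KM^{-1}$. Apply (F1) and Lemma 1. ∎

## APPENDIX C
## PROOF OF THEOREM 1

We use the following form of Cauchy–Schwarz. For densities $p,p'$ with respect to a common measure,

$$|\mathbb E_pg-\mathbb E_{p'}g|\le\|\sqrt p-\sqrt{p'}\|_2\,\bigl(\|g\|_{L^2(p)}+\|g\|_{L^2(p')}\bigr).\tag{7}$$

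**Lower bound.** Assume $\tau_i>0$ and let $T=a_i\cdot Y/|a_i|$. This is a linear combination of the $X_j$ whose coefficients form a unit vector. Hence $\mathbb ET^2=1$ and $\mathbb ET^4\le K$. Also $\mathbb E[X_iT]=\sqrt{\tau_i}$.

Apply (7) with $g=X_iT$ to the joint law of $(X_i,T)$ and the product of its marginals. Relative entropy dominates $\|\sqrt p-\sqrt{p'}\|_2^2$. Therefore $\tau_i\le(\sqrt K+1)^2L_i\le3KL_i$.

**An entropy formula.** Let $X$ be standardized and independent of a square-integrable vector $V$. Suppose that $V$ contains an independent summand $\delta N$, where $N$ is standard Gaussian and $\delta>0$. Let $p_t$ be the density of $Y_t=V+taX$, and put $\rho_t=-a\cdot\nabla\ln p_t$. Then

$$I(X;Y_1)=h(Y_1)-h(Y_0)=\int_0^1\mathbb E[X\rho_t(Y_t)]\,dt.\tag{8}$$

To see this, note that nonnegativity of relative entropy gives

$$\mathbb E[\ln p_s(Y_t)-\ln p_s(Y_s)]\le h(Y_s)-h(Y_t)\le\mathbb E[\ln p_t(Y_t)-\ln p_t(Y_s)].$$

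The function $\nabla\ln p_t(y)$ is continuous in $(t,y)$. Gaussian smoothing makes it $O(1+|y|)$, uniformly for $t\in[0,1]$ [21]. Dividing by $s-t$ and using dominated convergence proves (8).

Gaussian noise added to an observation can be removed afterwards. Indeed, the mutual information converges as $\delta\to0$, by data processing and lower semicontinuity.

**Lemma 3.** *Let $X$ be standardized with $\mathbb EX^4\le K$, where $K\ge3$. Let $V$ be independent of $X$ and square-integrable, with finite $J(V)$. If $a^{\mathsf T}J(V)a\le R$, then*

$$I(X;V+aX)\le\sqrt K\min\{R,\sqrt R\}.$$

*Proof.* By (F1) and the preceding remark, we may add Gaussian noise to $V$ and use (8). By (F1), $\|\rho_t(Y_t)\|_2\le\sqrt R$. This gives the bound $\sqrt R$.

Next put $\Phi(x)=\mathbb E\rho_t(V+tax)$ and $\Psi(x)=\|\rho_t(V+tax)\|_2$. By (7) and (F3),

$$|\Phi(x)-\Phi(x')|\le\tfrac12t\sqrt R\,|x-x'|\,(\Psi(x)+\Psi(x')).$$

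With $X'$ an independent copy of $X$, it follows that

$$\begin{aligned}\mathbb E[X\rho_t(Y_t)]&=\tfrac12\mathbb E[(X-X')(\Phi(X)-\Phi(X'))]\\&\le\tfrac12t\sqrt R\;\mathbb E[(1+X^2)\Psi(X)]\le\tfrac12t\sqrt{K+3}\,R.\end{aligned}$$

Integrating gives $\frac14\sqrt{K+3}\,R\le\sqrt KR$. ∎

**Upper bound.** Assume $\tau>0$, and use the notation of Appendix B. Let

$$R=a_i^{\mathsf T}\Bigl(\sum_{j\ne i}d_ja_ja_j^{\mathsf T}\Bigr)^{-1}a_i.$$

The inverse exists because $\tau_i<1$. The labels of the other tuples are independent of $X_i$, so conditioning on them can only increase $L_i$. By (F2), (6) and Lemma 3,

$$L_i\le2K^{3/2}\,\mathbb E\min\{R,\sqrt R\}.\tag{9}$$

Deleting column $i$ may push other scores above $\beta$, so we apply Lemma 1 to the full system. The Sherman–Morrison formula gives

$$\mathbb E\frac R{1+d_iR}=\mathbb E[a_i^{\mathsf T}M^{-1}a_i]\le\Gamma\tau_i.$$

The variable $d_i\le1$ is independent of $R$. For $0<u\le1$ it satisfies $\Pr(d_i\le u)\ge(\lambda u)^\beta\ge\sqrt u/2$.

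If $R\le1$, then $R/(1+d_iR)\ge R/2$. If $R>1$, the event $d_i\le1/R$ shows that the expectation over $d_i$ is at least $\sqrt R/4$. Hence $\mathbb E\min\{R,\sqrt R\}\le4\Gamma\tau_i$. Substitute this in (9), and use $\Gamma\le2(\beta-\tau)^{-3}$. ∎

## APPENDIX D
## PROOF OF THEOREM 2

Here $C$ denotes constants depending only on $\beta$ and $K$.

**Lemma 4.** *Assume the regularity and Stein kernel hypotheses of Theorem 2. Let $\sum_j a_ja_j^{\mathsf T}=I$ and $|a_j|^2\le\tau\le\beta/50$. Put $Y=\sum_j a_jX_j$ and $C_1=384K/\beta$.*

*(a) There is a partition $S_1,S_2$ of the indices such that $Y^{(s)}=\sum_{j\in S_s}a_jX_j$ satisfies $J(Y^{(s)})\preceq C_1I$ for $s=1,2$.*

*(b) The score $\rho$ of $Y$ satisfies $\|\theta\cdot(\rho-Y)\|_2^2\le2C_1K\tau|\theta|^2$ for every $\theta$.*

*Proof.* (a) By [17, Corollary 1.5], vectors with $\sum_j a_ja_j^{\mathsf T}=I$ and $|a_j|^2\le\tau$ can be split into two sets so that both matrices $M_s=\sum_{j\in S_s}a_ja_j^{\mathsf T}$ have norm at most $(2^{-1/2}+\sqrt\tau)^2$. Since $\tau\le1/100$, this is less than $2/3$. As $M_1+M_2=I$, we get $M_s\succeq I/3$.

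The vectors $M_s^{-1/2}a_j$ have squared length at most $3\tau\le\beta/2$. Lemma 2, with $\beta/2$ in place of $\tau$, gives $J(Y^{(s)})\preceq(128K/\beta)M_s^{-1}\preceq C_1I$.

(b) Put $w_j=a_j\cdot\theta$, so that $\theta=\sum_j w_ja_j$, $\theta\cdot Y=\sum_j w_jX_j$ and $\sum_j w_j^2=|\theta|^2$. Define

$$b_s=\sum_{j\in S_s}w_j(1-\kappa_j(X_j))\,a_j.$$

The summands are independent and centered, so $\mathbb E|b_1|^2+\mathbb E|b_2|^2\le K\tau|\theta|^2$. Let $\rho^{(s)}$ be the score of $Y^{(s)}$. For $g\in C_c^\infty$,

$$\begin{aligned}\mathbb E[\theta\cdot\nabla g(Y)]-\mathbb E[(\theta\cdot Y)g(Y)]&=\mathbb E[(b_1+b_2)\cdot\nabla g(Y)]\\&=\mathbb E[(b_1\cdot\rho^{(2)}+b_2\cdot\rho^{(1)})\,g(Y)].\end{aligned}$$

The first equality uses the Stein kernels. The second integrates each term by parts in the opposite group.

By independence, $\mathbb E(b_1\cdot\rho^{(2)})^2\le C_1\mathbb E|b_1|^2$, and likewise for the other term. Now apply (F1). ∎

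*Proof of Theorem 2.* Append $m$ standard Gaussian tuples whose columns are $\delta$ times the coordinate vectors, and divide all columns by $\sqrt{1+\delta^2}$. For small $\delta$ the hypotheses are preserved. As $\delta\to0$, both $L_i$ and $\tau_i$ converge to their original values. We may therefore use (8), with $a=a_i$, $X=X_i$ and $V=\sum_{j\ne i}a_jX_j$.

The covariance of $Y_t$ is $\Sigma_t=I-(1-t^2)aa^{\mathsf T}\succeq I/2$. The columns of $\Sigma_t^{-1/2}Y_t$ have squared length at most $2\tau\le\beta/50$. Lemma 4(b) gives

$$\rho_t(Y_t)=\bar\rho_t+e_t,\qquad\bar\rho_t=a^{\mathsf T}\Sigma_t^{-1}Y_t,\qquad\|e_t\|_2^2\le C\tau\tau_i.\tag{10}$$

The linear part contributes exactly the Gaussian value:

$$\int_0^1\mathbb E[X_i\bar\rho_t]\,dt=\int_0^1\frac{t\tau_i\,dt}{1-(1-t^2)\tau_i}=\frac12\ln\frac1{1-\tau_i}.$$

It remains to bound $\mathbb E[X_ie_t]$. For $g\in C_c^\infty$, let $\Phi(x)=\mathbb Eg(V+tax)$. The Stein kernel and score identities give

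$$\mathbb E\bigl[(X_i-t\rho_t(Y_t))\,g(Y_t)\bigr]=\operatorname{Cov}\bigl(\kappa_i(X_i),\Phi'(X_i)\bigr).\tag{11}$$

Apply Lemma 4(a) to $\Sigma_0^{-1/2}V$. This writes $V$ as a sum of two independent vectors whose scores $r_1,r_2$ in direction $a$ satisfy $\|r_s\|_2^2\le2C_1\tau_i$. Integration by parts gives

$$\Phi'(x)=t\,\mathbb E[r_1g(V+tax)],\qquad\Phi''(x)=t^2\,\mathbb E[r_1r_2\,g(V+tax)].$$

Consequently

$$\|\Phi'(X_i)\|_2\le C\sqrt{\tau_i}\,\|g(Y_t)\|_2,\qquad\|\Phi''(X_i)\|_2\le C\tau_i\|g(Y_t)\|_2.$$

The absolute value of (11) is therefore at most $C\tau_i^\alpha\|g(Y_t)\|_2$ with $\alpha=1/2$. Under the Poincaré hypothesis we may take $\alpha=1$, because $\operatorname{Var}\Phi'(X_i)\le K\|\Phi''(X_i)\|_2^2$. By density, this bound on the left side of (11) extends to every square-integrable function of $Y_t$, including $e_t$.

Integration by parts also gives $\mathbb E[\rho_t(Y_t)\bar\rho_t]=a^{\mathsf T}\Sigma_t^{-1}a=\mathbb E\bar\rho_t^2$. Hence $\mathbb E[\rho_t(Y_t)e_t]=\|e_t\|_2^2$. Together with (10), this yields

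$$|\mathbb E[X_ie_t]|\le\|e_t\|_2^2+C\tau_i^\alpha\|e_t\|_2\le C\tau\tau_i+C\tau_i^\alpha\sqrt{\tau\tau_i}.$$

Since $\tau_i\le\tau$, this is at most $C\sqrt\tau\,\tau_i$ for $\alpha=1/2$, and at most $C\tau\tau_i$ for $\alpha=1$. Integrate over $t$. Finally, (2) follows from Proposition 1(c) and $\frac12\ln\frac1{1-\tau_i}=\tau_i/2+O(\tau_i^2)$. ∎

## APPENDIX E
## PROOFS OF THEOREMS 3 AND 4

*Proof of Theorem 3.* Assume $\gamma\le1/d$. For a large integer $k$, put $N+1=\lfloor\gamma dk^2\rfloor$, so that $N\ge k$. Let $s_0,\dots,s_N$ be the sums of disjoint groups of $d$ standardized tuples, none containing $X_1$. Ask the SUM queries

$$s_0+s_r\quad(1\le r\le N),\qquad X_1+s_1+\dots+s_k.$$

Their answers are equivalent to

$$s_0-X_1/k,\qquad s_r+X_1/k\quad(1\le r\le N).\tag{12}$$

The row space lies in the span of the first coordinate vector and the group indicators. Hence $\tau_j\le1/d$ for $j\ne1$.

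Within that span, the orthogonal complement of the row space is generated by one vector $z$. It has $z_1=1$, entries $1/(kd)$ on group $0$, and entries $-1/(kd)$ on the other groups. Thus

$$\tau_1=1-|z|^{-2}\le\frac{N+1}{dk^2}\le\gamma.$$

Let $f_d$ be the density of a group sum, and put $\Delta(h)=\|\sqrt{f_d(\cdot+h)}-\sqrt{f_d}\|_2^2$. Since $\sqrt{f_d}\notin W^{1,2}$, Plancherel's theorem and Fatou's lemma give $\Delta(h)/h^2\to\infty$ as $h\to0$. If $p_x$ is the density of (12) given $X_1=x$, then for $x\ne x'$,

$$\int\sqrt{p_xp_{x'}}=\Bigl(1-\tfrac12\Delta\bigl(\tfrac{x-x'}k\bigr)\Bigr)^{N+1}\longrightarrow0\qquad(k\to\infty).$$

We finish with a bound of the type given by Haussler and Opper [22]. Put $p=\mathbb Ep_{X_1}$ and $B=\mathbb E\sqrt{p_{X_1}}$. Jensen's inequality and Cauchy–Schwarz give

$$-\tfrac12L_1\le\ln\int B\sqrt p\le\tfrac12\ln\int B^2.$$

Here $\int B^2=\mathbb E\int\sqrt{p_{X_1}p_{X_1'}}$, with $X_1'$ an independent copy of $X_1$. This tends to zero by bounded convergence, so $L_1\to\infty$. ∎

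*Proof of Theorem 4.* Part (a) follows from Proposition 1(b) and Theorem 2.

For (b), suppose that a sum of $d\ge2$ tuples has finite Fisher information. Its density is then bounded by some $b$. The interval $\{f>t\}$, of length $W(t)$, has probability at least $tW(t)$. If all $d$ summands lie in it, their sum lies in a fixed interval of length $dW(t)$. Hence $(tW(t))^d\le bdW(t)$, and so $W(t)=O(t^{-d/(d-1)})$.

Together with $W(t)\le1/t$, this makes $\int f^p=p\int t^{p-1}W(t)\,dt$ finite for $1<p<d/(d-1)$, contrary to the hypothesis. Theorem 3 therefore applies for every $d\ge2$. Take $d\ge1/\varepsilon$. ∎

## APPENDIX F
## PROOFS OF THEOREMS 5 AND 6

*Proof of Theorem 5.* By (2), there is an absolute constant $C_0$ with

$$|\max_iL_i-\tau/2|\le C_0\tau^2\qquad(\tau\le1/200).\tag{13}$$

A safe history has $\tau\le3\cdot10^4\ell$, by the lower bound in Theorem 1. For small $c$, (13) therefore applies to it, and improves this bound to $\tau\le4\ell$. With $C=16C_0$, every safe history satisfies

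$$\tau/2\le\max_iL_i+C\ell^2.\tag{14}$$

(a) The answered history does not depend on the data and has $\tau\le t_0\le2\ell$. By (13), $\max_iL_i\le\ell-C\ell^2+4C_0\ell^2\le\ell$.

(b) Add a denied query to the history, so that $\tau>t_0$. If the result is unsafe, the claim is immediate. Otherwise it follows from (14).

(c) The rank bound follows from $m\le n\tau$ and (14). For the workload, take a Hadamard matrix whose first row consists of ones, and query the positive positions of each row in turn. The first $r$ queries span the first $r$ rows, so all scores equal $r/n$. ∎

*Proof of Theorem 6.* Condition on the user's independent randomness. Denied queries and linearly dependent queries add no information, so we discard them. Since $\tau_i<1$, the remaining queries stay linearly independent when coordinate $i$ is deleted.

Apply Gram–Schmidt to these restrictions. The answers are equivalent to

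$$y_r=u_r\cdot X_{-i}+c_rX_i,$$

where the $u_r$ are orthonormal and $(u_r,c_r)$ depends only on $y_1,\dots,y_{r-1}$. The Gram matrix of these rows is $I+cc^{\mathsf T}$, so $\tau_i=|c|^2/(1+|c|^2)$. Hence $|c|^2\le R:=t_0/(1-t_0)$.

When the user stops, complete the $u_r$ to an orthonormal basis, and reveal the remaining $y_r$ with $c_r=0$. This can only add information.

Given $X_i=x$, the map $X_{-i}\mapsto y$ is a bijection that preserves Lebesgue measure, by Fubini's theorem applied one direction at a time. If $F$ is the density of $X_{-i}$, then $y$ has density

$$p_x(y)=F\Bigl(\sum_r(y_r-c_rx)u_r\Bigr).$$

Thus $\partial_x^2\ln p_x\ge-bR$. With $s_x=\partial_x\ln p_x$, Taylor's theorem gives

$$\ln p_{x+h}\ge\ln p_x+hs_x-bRh^2/2.$$

Exponentiating and integrating yields $\mathbb E_xe^{hs_x}\le e^{bRh^2/2}$ for all real $h$, so $\mathbb E_xs_x=0$. Taking $h=-x$ in the Taylor bound now gives $D(p_x\|p_0)\le bRx^2/2$. The mutual information is at most $\mathbb ED(p_{X_i}\|p_0)\le bR/2$. ∎
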